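\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\rr}{\mathtt{R}}
\newcommand{\bb}{\mathtt{B}}
\newcommand{\fs}{\mathtt{S}}
\newcommand{\ff}{\mathtt{f}}
\newcommand{\tL}{\mathtt{L}}
\newcommand{\uL}{\underline{\mathtt{L}}}
\newcommand{\sig}{\underline{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\frsb}{\mathsf{f}^{\mathsf{1rsb}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\size}{size}

\newtheorem{thm}{Theorem}[section]
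\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[Condensation in random regular NAE-SAT]{Condensation in random regular $k$-NAE-SAT for large $k$: a short proof from the moment estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nam, Sly and Sohn proved that for large $k$, in the condensation regime of random regular $k$-\textsc{nae-sat}, a bounded number of clusters contain nearly all solutions with probability arbitrarily close to one. We give a short proof of this theorem. Like theirs, it takes as input the moment estimates of Sly, Sun and Zhang and of the first Nam--Sly--Sohn paper, which yield the statement with positive probability. We verify the variance identity for small subgraph conditioning by a Gaussian determinant computation, and extend it to the infinite spin space by a compactness argument for characteristic polynomials. This replaces the martingale and discrete Fourier analysis of the original proof, together with its quantitative estimates on cycle counts.
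\end{abstract}

\maketitle

\section{Introduction}

For many sparse random constraint satisfaction problems, the cavity method predicts a range of densities just below the satisfiability threshold in which a few clusters carry almost all of the solutions \cite{kmrsz}. For random regular $k$-\textsc{nae-sat} with $k$ large, this is a theorem of Nam, Sly and Sohn. Their first paper \cite{nss1} computes moments of the number of clusters and obtains the prediction with positive probability. Their second paper \cite{nss2} raises the probability to $1-\eps$. We give a simpler proof of the second step.

An instance $\GG$ has a set $V$ of $n$ variables with $d$ half-edges each, and a set $F$ of $m=nd/k$ clauses with $k$ half-edges each. Its edge set $E$ is a uniformly random matching between the two kinds of half-edges, and each edge $e$, with variable end $v(e)$, carries an independent uniform literal $\tL_e\in\{0,1\}$. An assignment $y\in\{0,1\}^V$ is a \emph{solution} if $\tL_e\oplus y_{v(e)}$ is non-constant around every clause. Two solutions are adjacent if they differ at one variable, and the connected components are the \emph{clusters}. Write $Z_n$ for the number of solutions and $\alpha=d/k$. For large $k$ there are two thresholds $\alpha_{\mathsf{cond}}<\alpha_{\mathsf{sat}}$.
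\begin{itemize}
\item With high probability, solutions exist if $\alpha<\alpha_{\mathsf{sat}}$ and do not exist if $\alpha>\alpha_{\mathsf{sat}}$ \cite{dss}.
\item For $\alpha\in(\alpha_{\mathsf{cond}},\alpha_{\mathsf{sat}})$, the quantity $n^{-1}\log Z_n$ converges in probability to an explicit constant $\frsb(\alpha)$, which is smaller than $n^{-1}\log\E Z_n$ \cite{ssz}.
\end{itemize}
In this interval, let $\la^\star\in(0,1)$ be the tilting parameter at which the cluster complexity vanishes (see \cite[Section 1.6]{ssz}), and put
\[
\Lambda_n=\exp\big(n\frsb(\alpha)-c^\star\log n\big),\qquad c^\star=\frac{1}{2\la^\star}.
\]

\begin{thm}[Nam--Sly--Sohn \cite{nss2}]\label{thm:main}
Let $k\ge k_0$, an absolute constant, and let $\alpha\in(\alpha_{\mathsf{cond}},\alpha_{\mathsf{sat}})$ with $d=\alpha k$ an integer. Given $\eps>0$ and an integer $M\geq 1$, there are $K=K(\eps,\alpha,k)$ and $C=C(M,\eps,\alpha,k)$ such that for all large $n$, with probability at least $1-\eps$:
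\begin{enumerate}
\item[(a)] the $K$ largest clusters contain at least $(1-\eps)Z_n$ solutions;
\item[(b)] there are $M$ clusters, each containing at least $e^{-C}\Lambda_n$ solutions.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:k}
We fix $k$ and $\alpha$ as in the theorem, with $k_0$ large enough for the results quoted in Section~\ref{sec:model} and for a few elementary inequalities below. By \cite[Proposition 1.4]{ssz}, $(2^{k-1}-2)\log2\le\alpha\le2^{k-1}\log 2$.
\end{remark}

\subsection{One-step replica symmetry breaking}
The \emph{overlap} of two assignments is $\rho=n^{-1}\sum_v(-1)^{y_v+y'_v}$. It is shown in \cite[Remark 6.11]{nss1} that the lower bound on the number of clusters proved here (Theorem~\ref{thm:lower}) implies the following two-point concentration. We quote that deduction, as \cite{nss2} does.

\begin{thm}[Nam--Sly--Sohn \cite{nss2}]\label{thm:overlap}
For $k,\alpha$ as in Theorem~\ref{thm:main} there is $p^\star\in(0,1)$ with the following property. Given $\eps>0$, there are $\delta,C>0$ such that for large $n$, with probability at least $1-\eps$ over $\GG$, the overlap of two independent uniform solutions satisfies each of
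\[
|\rho|\le n^{-1/3},\qquad \big||\rho|-p^\star\big|\le n^{-1/3}
\]
with conditional probability at least $\delta$, and satisfies neither with conditional probability at most $Cn^{-1/4}$.
\end{thm}

\subsection{Related works}
The closest work is \cite{nss2}. We use none of its results, but we keep its plan: apply small subgraph conditioning, prove the variance identity in a truncated model, and transfer it by the continuity of the moment constants from \cite{nss1}. The observation that every cycle must use one of five basic colors also comes from \cite{nss2}. There the truncated identity is obtained indirectly. One divides the partition function by the effect of short cycles and bounds the Doob martingale increments of the quotient, extending the Fourier analysis of \cite{dss}. This requires expansions to precision $o(1/n)$ with a growing number of planted cycles.

Small subgraph conditioning is due to Robinson and Wormald \cite{rw}; see also Janson \cite{janson}. Matching a Hessian determinant with a sum over cycles is the usual way to apply it to finitely many spins. See \cite{gsv,cejkk,gsz} for general classes of models, and \cite{cw} for cycles with literals. Mori and Tanaka \cite{mt} state a determinant formula for regular factor graphs, up to a lattice index. Our Lemma~\ref{lem:gauss} is a version for spins on edges, with a criterion for that index to be trivial. Controlling eigenvalues through compactness of reversed characteristic polynomials is an idea we take from Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}. Chen, Wang and Zhang \cite{cwz} combine holomorphic compactness with small subgraph conditioning for another purpose, the study of zeros of partition functions.

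\subsection{Proof ideas}
Clusters are encoded by edge colorings with countably many colors. The optimal color statistics define a Markov kernel $A$, which describes passage through one variable and one clause. Put $\kappa=(d-1)(k-1)$. There are three steps.

First, in the planted model the short cycles are asymptotically Poisson, with means given by traces of powers of $A$. Rare colors are harmless by stationarity, because every cycle uses a basic color. No rate of convergence is needed.

Second, with finitely many colors the Gaussian approximation to a moment equals $\det(I-\kappa A)^{-1/2}$ in a suitable normalization. This needs no explicit knowledge of $A$, and $\log\det=\tr\log$ turns it into the variance identity as long as the nontrivial eigenvalues have modulus less than $\kappa^{-1/2}$.

Third, a Schur complement reduces $\det(I-zA)$ to a determinant on the five basic colors, which is bounded on $|z|\le\kappa/2$ uniformly in the truncation. The sum over cycles is the squared $L^2$ norm of logarithmic derivatives on $|z|\le\sqrt\kappa$. Its finiteness excludes zeros from this closed disc. That gives both the eigenvalue bound and the passage to infinitely many colors.

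\subsection{Notational conventions}
Limits in $n$ are taken with $nd/k$ an integer and all other parameters fixed. We write $\delta v$ and $\delta a$ for the tuples of edges at a variable $v$ and a clause $a$, and $(h)_r=h(h-1)\cdots(h-r+1)$. The trace of a nonnegative countable matrix is the sum of its diagonal entries.

\section{The combinatorial model}\label{sec:model}

This section states what we use from \cite{ssz} and \cite{nss1}. These results are also inputs to \cite{nss2}, and we cite them by the numbers used there.

\subsection{Frozen configurations}
Given $x\in\{0,1,\ff\}^V$, the \emph{value} of an edge $e$ is $\tL_e\oplus x_{v(e)}$, where $\tL\oplus\ff=\ff$. Variables with $x_v=\ff$ are \emph{free}. A clause is \emph{separating} if its edges take both values $0$ and $1$. An edge is \emph{forcing} if its value is $b\in\{0,1\}$ and the other edges of its clause have value $b\oplus1$. We call $x$ a \emph{frozen configuration} if every non-separating clause has at least two edges of value $\ff$, and the non-free variables are exactly those with a forcing edge.

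We call $x$ \emph{acyclic} if the free variables and the non-separating clauses induce a forest. Its components are the \emph{free trees}. Let $\size(x)$ be the number of solutions that agree with $x$ at all non-free variables. For acyclic $x$ these solutions lie in one cluster: at a leaf clause of the forest, the free variables that belong to no other clause of the forest can be flipped one at a time to values that satisfy the clause by themselves, and one continues by induction.

Let $\XX$ be the set of acyclic frozen configurations in which the proportion of free variables and the proportion of forcing edges are both at most $7/2^k$.

\subsection{Colorings}
An acyclic frozen configuration colors the edges as follows. An edge at a variable with $x_v=b\in\{0,1\}$ has color $\rr_b$ if it is forcing and $\bb_b$ otherwise. An edge from a free variable to a separating clause has color $\fs$. These are the \emph{basic} colors
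\[
\Omega_\circ=\{\rr_0,\rr_1,\bb_0,\bb_1,\fs\}.
\]
An edge of a free tree has an \emph{internal} color $\sigma=(\dot\sigma,\hat\sigma)$. The \emph{messages} $\dot\sigma$ and $\hat\sigma$ are rooted trees with boundary labels, which record the parts of the free tree on the variable side and on the clause side of the edge. For basic colors put $\dot\sigma=\hat\sigma=\sigma$. Let $\Omega$ be the countable set of all colors. Exchanging $0$ and $1$ in all labels defines the \emph{flip} $\sigma\mapsto\sigma\oplus1$, which fixes $\fs$.

A $d$-tuple of colors is \emph{valid} in the following cases:
\begin{itemize}
\item its entries lie in $\{\rr_b,\bb_b\}$ for one $b$, and include $\rr_b$;
\item its entries are $\fs$ or internal, and for each internal entry $\dot\sigma_i$ is the tree obtained by joining the $\hat\sigma_j$, $j\ne i$. Such a tuple is specified by an arbitrary choice of $\hat\sigma_1,\dots,\hat\sigma_d$.
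\end{itemize}
A $k$-tuple of colors is \emph{valid} in the following cases:
\begin{itemize}
\item one entry is $\rr_b$ and the others are $\bb_{b\oplus1}$;
\item its entries lie in $\{\bb_0,\bb_1,\fs\}$, and include both $\bb_0$ and $\bb_1$;
\item at least two entries are internal, the others all equal one $\bb_b$, and for each internal entry $\hat\sigma_i$ is the tree obtained by joining the $\dot\sigma_j$, $j\ne i$.
\end{itemize}
A \emph{coloring} of $\GG$ is $\sig\in\Omega^E$ such that all tuples $\sig_{\delta v}$ and $(\sig\oplus\uL)_{\delta a}$ are valid.

\begin{prop}[{\cite[Section 2]{ssz}}]\label{prop:coding}
Colorings are in bijection with acyclic frozen configurations, and
\[
\size(x)=\prod_{v\in V}\dot\Phi(\sig_{\delta v})\prod_{a\in F}\hat\Phi\big((\sig\oplus\uL)_{\delta a}\big)\prod_{e\in E}\bar\Phi(\sigma_e).
\]
The functions $\dot\Phi,\hat\Phi,1/\bar\Phi$ are bounded, symmetric, and unchanged when all arguments are flipped. The first two are positive exactly on valid tuples. Moreover:
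\begin{enumerate}
\item[(i)] for fixed $\sig\in\Omega^k$, the nonzero values of $\hat\Phi(\sig\oplus\uL)$, $\uL\in\{0,1\}^k$, are equal;
\item[(ii)] at a free variable, $\dot\Phi(\sig)=\sum_{b\in\{0,1\}}\prod_{i=1}^d\mathtt m[\hat\sigma_i](b)$, where each $\mathtt m[\hat\sigma]$ is a probability measure on $\{0,1\}$ and $\mathtt m[\fs]$ is uniform.
\end{enumerate}
\end{prop}

One may also record the outgoing tree message on an $\fs$-edge, as in the formulation of \cite[Section 2]{nss2}. That message is determined by the other colors at the variable and is ignored by the clause. Forgetting it is therefore a weight-preserving bijection, and all quoted results are stated after this projection.

For an internal color, let $\dot\nu(\sigma)\geq 1$ and $\hat\nu(\sigma)\geq 1$ be the numbers of variables of the free tree on the variable side and on the clause side. Put $\dot\nu=\hat\nu=0$ on $\Omega_\circ$. These functions are flip-invariant, and
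\begin{equation}\label{eq:rec}
\begin{aligned}
\dot\nu(\sigma_1)&=1+\sum_{i=2}^d\hat\nu(\sigma_i)&&\text{for valid $d$-tuples with $\sigma_1$ internal,}\\
\hat\nu(\sigma_1)&=\sum_{i=2}^k\dot\nu(\sigma_i)&&\text{for valid $k$-tuples with $\sigma_1$ internal or $\fs$.}
\end{aligned}
\end{equation}
The \emph{truncated model} uses the finite set $\Omega_L=\{\sigma:\dot\nu(\sigma)+\hat\nu(\sigma)\le L\}$. Equivalently, its free trees have at most $L$ variables. We set $\Omega_\infty=\Omega$.

\subsection{The belief propagation fixed point}

\begin{prop}[{\cite[Proposition 5.5 and Definition 5.6]{ssz}}]\label{prop:bp}
Let $\la\in(0,1]$, and let $L$ be large or infinite. There are positive, summable, flip-invariant weights $\dot q=\dot q_{\la,L}$ and $\hat q=\hat q_{\la,L}$ on the messages with the following properties.
\begin{enumerate}
\item[(i)] Define probability measures on $\Omega_L^d$, $\Omega_L^k$ and $\Omega_L$ by
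\[
\dot H(\sig)\propto\dot\Phi(\sig)^\la\prod_{i=1}^d\hat q(\hat\sigma_i),\quad
\hat H(\sig)\propto\hat\Phi(\sig)^\la\prod_{i=1}^k\dot q(\dot\sigma_i),\quad
\bar H(\sigma)\propto\frac{\dot q(\dot\sigma)\hat q(\hat\sigma)}{\bar\Phi(\sigma)^{\la}}.
\]
Every one-point marginal of $\dot H$ and of $\hat H$ equals $\bar H$.
\item[(ii)] The total $\dot q$-weight of the tree messages is $\dot q(\fs)$, and $\dot q(\fs)/\dot q(\bb_0)=O(2^{-k})$ with an absolute constant. If $\hat\sigma$ is $\fs$ or a tree, then $\hat q(\hat\sigma)$ is proportional to $\hat z(\hat\sigma)^\la\sum\prod_{i=1}^{k-1}\dot q(\dot\sigma_i)$, summed over the incoming messages that produce $\hat\sigma$ at a clause. Here $\hat z(\hat\sigma)\le\hat z(\fs)=2$.
\item[(iii)] As $L\to\infty$, $\dot q_{\la,L}\to\dot q_{\la,\infty}$ in $\ell^1$. The limit is a fixed point of the belief propagation map $\mathrm{BP}_\la$, and $\|\mathrm{BP}_\la q-\dot q_{\la,\infty}\|_1\le\frac12\|q-\dot q_{\la,\infty}\|_1$ for all $q$ in a set that contains the fixed points for every $\la$.
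\end{enumerate}
\end{prop}

Write $H_{\la,L}=(\dot H,\hat H,\bar H)$ and $H^\star=H_{\la^\star,\infty}$. The maps $\mathrm{BP}_\la$, $\dot q\mapsto\hat q$ and $(\dot q,\hat q)\mapsto H$ are normalized sums of products, with bounded coefficients raised to the power $\la$. They are therefore continuous in $\ell^1$, jointly with $\la$, by bounded convergence. By (iii),
$\|\dot q_{\la,\infty}-\dot q_{\la^\star,\infty}\|_1\le2\|\mathrm{BP}_\la\dot q_{\la^\star,\infty}-\dot q_{\la^\star,\infty}\|_1\to0$ as $\la\to\la^\star$. Hence
\begin{equation}\label{eq:Hconv}
\lim_{\la\nearrow\la^\star}\lim_{L\to\infty}H_{\la,L}=H^\star\quad\text{in }\ell^1.
\end{equation}

For each of these triples $H$, let $\dot A$ and $\hat A$ be the conditional laws of $\sigma_2$ given $\sigma_1$ under $\dot H$ and $\hat H$. Let $J$ be the flip, $Jf(\sigma)=f(\sigma\oplus1)$. The kernels $\dot A,\hat A,J$ are reversible with respect to $\bar H$, and $J$ commutes with the other two. Put $A=\dot A\hat A$. By \eqref{eq:rec}, every internal color $\sigma$ satisfies
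\begin{equation}\label{eq:descent}
\dot\nu(\sigma)=1+\kappa\,(A\dot\nu)(\sigma),\qquad\text{and}\qquad A(\sigma,\sigma')>0\ \Longrightarrow\ \dot\nu(\sigma')<\dot\nu(\sigma).
\end{equation}
Averaging over the literals of a clause, for one or two colorings, gives the laws
\[
\hat H_1(\sig)=2^{-k}\sum_{\uL}\hat H(\sig\oplus\uL),\qquad
\hat H_2(\sig,\sig')=2^{-k}\sum_{\uL}\hat H(\sig\oplus\uL)\hat H(\sig'\oplus\uL),
\]
whose one-point marginals are $\bar H$ and $\bar H\otimes\bar H$.

\subsection{Moment estimates}
For $C\in\R$ let $\XX_C=\{x\in\XX:e^{-C}\Lambda_n\le\size(x)<e^{1-C}\Lambda_n\}$, and put
\[
\bN_C=|\XX_C|,\qquad \bZ_C=\sum_{x\in\XX_C}\size(x)^{\la^\star},\qquad
\bZ_{\la,L}=\sum_{x\in\XX\text{ with colors in }\Omega_L}\size(x)^\la .
\]
Two configurations are \emph{near-independent} if the proportion of variables where they differ is within $k^22^{-k/2}$ of $\frac12$, and \emph{correlated} otherwise. The subscript $\ind$ on a squared partition function restricts the double sum to near-independent pairs. The \emph{planted law} $\Q_C$ gives the pair $(\GG,x)$, $x\in\XX_C$, probability $\P(\GG)\size(x)^{\la^\star}/\E\bZ_C$. The \emph{profile} of a coloring consists of the empirical laws of $\sig_{\delta v}$, $\sig_{\delta a}$ and $\sigma_e$.

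\begin{thm}[\cite{ssz,nss1}]\label{thm:input}
The following hold for each fixed $C$ and large $n$, with implied constants depending only on $\alpha$ and $k$.
\begin{enumerate}
\item[(M1)] {\rm(\cite[Theorem 3.22, Proposition 3.17]{nss1})} $\E\bN_C\asymp e^{\la^\star C}$. Under $\Q_C$ the profile converges in probability, in $\ell^1$, to $(\dot H^\star,\hat H^\star_1,\bar H^\star)$.

\item[(M2)] {\rm(\cite[Proposition 4.20]{nss1})} The expected number of correlated ordered pairs in $\XX_C$ is $O(e^{\la^\star C})$.

\item[(M3)] {\rm(\cite[Propositions 3.4 and 3.10]{ssz})} Let $\la\in(0,\la^\star)$, let $L$ be large and finite, and let $H=H_{\la,L}$. As functions of the profile, the exponents in Stirling's approximation to $\E\bZ_{\la,L}$ and $\E\bZ^2_{\la,L,\ind}$ have the unique maximizers
\[
(\dot H,\hat H_1,\bar H)\qquad\text{and}\qquad(\dot H\otimes\dot H,\hat H_2,\bar H\otimes\bar H),
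\]
with negative definite Hessians. These satisfy the two $7/2^k$ bounds strictly.

\item[(M4)] {\rm(\cite[Theorem 3.21, Lemma 4.17, Propositions 4.15, 4.18, 4.19]{nss1})} The following limits exist, are finite, and agree:
\[
\beta:=\lim_{n\to\infty}\frac{\E\bZ_{C,\ind}^2}{(\E\bZ_C)^2}=\lim_{\la\nearrow\la^\star}\lim_{L\to\infty}\beta_{\la,L},
\qquad\text{where}\quad \beta_{\la,L}=\lim_{n\to\infty}\frac{\E\bZ^2_{\la,L,\ind}}{(\E\bZ_{\la,L})^2}.
\]

\item[(M5)] {\rm(\cite[Theorem 1.1(a) and its proof]{nss1})} Given $\eps,\eta>0$, there is $C'$ such that with probability at least $1-\eps$ we have $Z_n\le e^{C'}\Lambda_n$, and the clusters smaller than $e^{-C'}\Lambda_n$ contain at most $\eta\Lambda_n$ solutions in total.
\end{enumerate}
\end{thm}

These estimates bound $\P(\bN_C>0)$ away from zero. They say nothing about how $\beta$ is related to the cycles of $\GG$, and that is what remains to be proved.

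\section{Proof outline}

Theorems~\ref{thm:main} and~\ref{thm:overlap} rest on the following bound.

\begin{thm}\label{thm:lower}
Let $k,\alpha$ be as in Theorem~\ref{thm:main}. There is $c_1=c_1(\alpha,k)$ such that for all fixed $C\in\R$ and $\delta>0$,
\[
\limsup_{n\to\infty}\P\big(\bN_C\le\delta\,\E\bN_C\big)\le c_1\big(\delta+\delta^{-2}e^{-\la^\star C}\big).
\]
In particular, given $\eps>0$ there are $\delta,C_0>0$ such that $\P(\bN_C>\delta\,\E\bN_C)\ge1-\eps$ for each $C\ge C_0$ and all large $n$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to obtain each part with probability $1-O(\eps)$.

(a) Choose $C$ so that $\bN_C\ge1$ with probability at least $1-\eps$. On this event $Z_n\ge e^{-C}\Lambda_n$. Apply (M5) with $\eta=\eps e^{-C}$. The clusters of size at least $e^{-C'}\Lambda_n$ then contain at least $(1-\eps)Z_n$ solutions, and there are at most $e^{2C'}$ of them.

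(b) Each $x\in\XX_C$ determines a cluster of size at least $e^{-C}\Lambda_n$. When a variable occurs twice in a clause, different $x$ may determine the same cluster. We allow for this with a standard first moment bound (cf.\ \cite{mmz}).

Let $r=\lfloor n/4\rfloor$ and $p=r/n$. For two assignments at distance $r$, the disagreements at the clause half-edges are i.i.d.\ Bernoulli$(p)$ variables conditioned on an event of probability at least $1/(nd+1)$. So the expected number of pairs of solutions at distance $r$ is at most
\[
(nd+1)\,2^n\binom nr\Big(1-2^{2-k}+2^{1-k}\big(p^k+(1-p)^k\big)\Big)^m .
\]
By Remark~\ref{rem:k} the last factor is $4^{-n(1+o_k(1))}$, and $\binom nr\le1.8^n$, so this tends to zero. Thus with high probability every cluster has diameter less than $n/4$. Two elements of $\XX$ with the same cluster then differ in at most $n/4+14n/2^k$ places, so they are correlated.

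By Cauchy--Schwarz, the number of clusters determined by $\XX_C$ is then at least $\bN_C^2$ divided by the number of correlated pairs. By Theorem~\ref{thm:lower}, (M1), (M2) and Markov's inequality, this ratio is at least a constant times $\eps\delta^2e^{\la^\star C}$ with probability $1-O(\eps)$. It exceeds $M$ when $C$ is large.
\end{proof}

\subsection{Outline of the proof of Theorem~\ref{thm:lower}}
For $\ell\ge1$ and $\omega\in\{0,1\}$, let $X_{\ell,\omega}$ count the cycles of length $2\ell$ in $\GG$ whose literals sum to $\omega$ modulo $2$. With $A$ the kernel of $H^\star$, define
\begin{equation}\label{eq:tau}
\mu_\ell=\frac{\kappa^\ell}{4\ell},\qquad \tau_{\ell,\omega}=\tr(A^\ell J^\omega),\qquad
\Theta=\sum_{\ell\ge1}\sum_{\omega}\mu_\ell(\tau_{\ell,\omega}-1)^2 .
\end{equation}
Under $\P$, the $X_{\ell,\omega}$ converge jointly to independent Poisson variables with means $\mu_\ell$, by the usual method of moments \cite[Chapter 9]{jlr}.

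\begin{prop}\label{prop:cycles}
We have $0<\tau_{\ell,\omega}<\infty$. Under $\Q_C$, the $X_{\ell,\omega}$ converge jointly to independent Poisson variables with means $\mu_\ell\tau_{\ell,\omega}$.
\end{prop}

\begin{prop}\label{prop:identity}
If $\Theta<\infty$, then $\beta=e^\Theta$.
\end{prop}

These are proved in Sections~\ref{sec:cycles} and~\ref{sec:constant}. In Section~\ref{sec:ssc} we observe that the first proposition and the second moment bound force $\Theta<\infty$, and we finish the proof.

\section{The effect of short cycles}\label{sec:cycles}

The following estimate controls the rare colors.

\begin{lemma}\label{lem:walk}
Let $P_1,\dots,P_r$ be Markov kernels on a set of colors containing $\Omega_\circ$, with a common stationary law $p$ that is positive on $\Omega_\circ$. Give the closed walk $\sigma_1,\dots,\sigma_r,\sigma_{r+1}=\sigma_1$ the weight $\prod_iP_i(\sigma_i,\sigma_{i+1})$. For any set $U$, the closed walks that visit both $\Omega_\circ$ and $U$ have total weight at most $r^2p(U)/\min_{\Omega_\circ}p$.
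\end{lemma}

\begin{proof}
Fix the times of the two visits, and rotate the indices so that they are $1$ and $i$. Dropping the requirement that the walk closes bounds the weight by
$\sum_{\sigma\in\Omega_\circ}(P_1\cdots P_{i-1})(\sigma,U)$. By stationarity this is at most $p(U)/\min_{\Omega_\circ}p$.
\end{proof}

The trace $\tr(A^\ell J^\omega)$ is the total weight of closed walks for the kernels $A,\dots,A,AJ^\omega$. By \eqref{eq:descent}, every such walk of positive weight visits $\Omega_\circ$. This holds in the truncated models too.

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
In this proof $H=H^\star$. Lemma~\ref{lem:walk} with $U=\Omega$ gives $\tau_{\ell,\omega}<\infty$. Since $\dot A(\bb_b,\bb_b)>0$ and $\hat A(\bb_b,\bb_{b'})>0$ for all $b,b'$, we have $\tau_{\ell,\omega}>0$.

Attach the literals to the clause half-edges. Under $\Q_C$, condition on the literals and on the colors of all half-edges. These data determine $\size(x)$ and the conditions defining $\XX_C$, so the matching is uniform among those that preserve colors.

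Let $h_\sigma$ be the number of edges of color $\sigma$. Let $(d-1)h_\sigma\dot A_n(\sigma,\sigma')$ be the number of ordered pairs of distinct half-edges at a common variable with colors $\sigma,\sigma'$. Let $(k-1)h_\sigma\hat A_n^\omega(\sigma,\sigma')$ be the corresponding number at clauses, where the two literals are required to sum to $\omega$. On the colors that occur, $\dot A_n$ and $\hat A_n^0+\hat A_n^1$ are Markov kernels with stationary law $h/(nd)$.

Given the graph and the coloring, Proposition~\ref{prop:coding}(i) shows that the literal vectors of the clauses are independent and uniform among the valid choices. By (M1) and the law of large numbers, the empirical law of $(\sig_{\delta a},\uL_{\delta a})$ therefore tends to $2^{-k}\hat H(\sig\oplus\uL)$. Thus, in probability,
\[
\frac h{nd}\to\bar H\ \text{ in }\ell^1,\qquad \dot A_n\to\dot A\quad\text{and}\quad\hat A_n^\omega\to\tfrac12\hat AJ^\omega\ \text{ entrywise}.
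\]
It is enough to treat a deterministic sequence of conditioning data with these limits.

A cycle of length $2\ell$ has $2\ell$ choices of starting variable and direction. Prescribe its successive edge colors $\sigma_1,\dots,\sigma_{2\ell}$ and the literal sums $\omega_1,\dots,\omega_\ell$ at its clauses, and put
\[
w_n=\prod_{i=1}^\ell\dot A_n(\sigma_{2i-1},\sigma_{2i})\,\hat A_n^{\omega_i}(\sigma_{2i},\sigma_{2i+1}),\qquad\sigma_{2\ell+1}=\sigma_1 .
\]
There are $\kappa^\ell w_n\prod_ih_{\sigma_i}$ ways to choose the half-edges, of which $O(n^{2\ell-1})$ repeat a vertex. Each of the others forms a cycle with probability $1/\prod_\sigma(h_\sigma)_{r_\sigma}$, where $r_\sigma$ is the multiplicity of $\sigma$ among the $\sigma_i$. Since $(h)_r\ge(h/e)^r$ for $r\le h$, the expected number of these rooted, directed cycles is always at most $(e^2\kappa)^\ell w_n$. For fixed colors it is $\kappa^\ell w_n+o(1)$.

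Fix a finite set $\Omega'\supseteq\Omega_\circ$, and first count only cycles colored within $\Omega'$. Each $h_\sigma$, $\sigma\in\Omega'$, is of order $n$. In a joint factorial moment of fixed order, the vertex-disjoint cycles contribute the product of the means, up to $o(1)$, by the count above. Distinct cycles that are not disjoint have a union with more edges than vertices, so they contribute $O(1/n)$. The restricted counts are therefore asymptotically independent Poisson variables. As $\Omega'\uparrow\Omega$, their limiting means increase to
\[
\frac{\kappa^\ell}{2\ell}\sum_{\omega_1\oplus\cdots\oplus\omega_\ell=\omega}2^{-\ell}\tr\prod_{i=1}^\ell\big(AJ^{\omega_i}\big)=\mu_\ell\tau_{\ell,\omega}.
\]
Finally, every cycle has an edge with a basic color, because $x$ is acyclic. By Lemma~\ref{lem:walk}, the expected number of cycles of length $2\ell$ with a color outside $\Omega'$ has limit superior at most
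$(e^2\kappa)^\ell(2\ell)^2\bar H(\Omega\setminus\Omega')/\min_{\Omega_\circ}\bar H$. This tends to zero as $\Omega'\uparrow\Omega$.
\end{proof}

\section{The second moment constant and its limit}\label{sec:constant}

\subsection{A determinant formula}
In this subsection $\Omega$ is any finite set, and $\dot H,\hat H$ are any exchangeable laws on $\Omega^d,\Omega^k$ with a common one-point marginal $\bar H>0$. Define $\dot A,\hat A$ as before, and restrict them to the space $\VV$ of mean-zero functions in $L^2(\bar H)$. Call the system \emph{aperiodic} if the only functions $\theta:\Omega\to\R/2\pi\Z$ for which $\sum_i\theta(\sigma_i)$ is constant on the support of $\dot H$, and also constant on the support of $\hat H$, are the constant functions.

For a vector $h$ of color counts with sum $nd$, define $u(h)\in\VV$ by
\[
u(h)(\sigma)=\frac{h_\sigma-nd\,\bar H(\sigma)}{\sqrt{nd}\,\bar H(\sigma)} .
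\]
For $R>0$, let $Z[R]$ be the sum of $\prod_v\dot H(\sig_{\delta v})\prod_a\hat H(\sig_{\delta a})/\prod_e\bar H(\sigma_e)$ over all $\sig\in\Omega^E$ whose color counts satisfy $\|u(h)\|\le R$.

\begin{lemma}\label{lem:gauss}
For an aperiodic system, $\E Z[R]$ has a finite positive limit as $n\to\infty$. If these limits are bounded in $R$, then
\[
\lim_{R\to\infty}\lim_{n\to\infty}\E Z[R]=\det(I-\kappa\dot A\hat A)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\dot h,\hat h,\bar h$ be the color counts of $n$, $m$ and $nd$ independent samples from $\dot H,\hat H$ and $\bar H$, respectively. Suppose that the half-edges on both sides are colored with counts $h$. The matching preserves colors with probability $\prod_\sigma h_\sigma!/(nd)!$, and dividing this by $\prod_\sigma\bar H(\sigma)^{h_\sigma}$ gives $1/\P(\bar h=h)$. Hence
\begin{equation}\label{eq:exact}
\E Z[R]=\sum_{h:\,\|u(h)\|\le R}\frac{\P(\dot h=\hat h=h)}{\P(\bar h=h)} .
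\end{equation}
The centered vectors $u(\dot h),u(\hat h),u(\bar h)$ have covariance operators
\[
\dot\Sigma=I+(d-1)\dot A,\qquad\hat\Sigma=I+(k-1)\hat A,\qquad I .
\]
The first two may be singular, but their sum is not. Indeed, a null vector would have constant sums on both supports, and its small multiples would violate aperiodicity.

Integrate over the torus $(\R/2\pi\Z)^\Omega$ modulo constants, representing its points by $\theta\in\VV$. For $t\in\VV$,
\[
\E\big[e^{i\langle t,u(\dot h)\rangle};\ \dot h=\hat h\big]
=\int\E e^{i\langle t+\sqrt{nd}\,\theta,\,u(\dot h)\rangle}\;\E e^{-i\langle\sqrt{nd}\,\theta,\,u(\hat h)\rangle}\,d\theta .
\]
By aperiodicity, the integrand is exponentially small outside any fixed neighborhood of $0$. Near $0$, put $y=\sqrt{nd}\,\theta$ and $Q(y)=\langle t+y,\dot\Sigma(t+y)\rangle+\langle y,\hat\Sigma y\rangle$. The integrand tends to $e^{-Q(y)/2}$, and its modulus is at most $e^{-cQ(y)}$ for some $c>0$, because the samples have finite support. Dominated convergence and completion of the square give
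\[
\gamma_n^{-1}\,\E\big[e^{i\langle t,u(\dot h)\rangle};\ \dot h=\hat h\big]\to\det(\dot\Sigma+\hat\Sigma)^{-1/2}e^{-\langle t,\Sigma t\rangle/2},
\qquad \Sigma=\dot\Sigma(\dot\Sigma+\hat\Sigma)^{-1}\hat\Sigma,
\]
where $\gamma_n$ is $(2\pi)^{\dim\VV/2}$ times the Jacobian $d\theta/dy$. The same inversion applied to $\bar h$ gives
$\P(\bar h=h)=(1+o(1))\gamma_ne^{-\|u(h)\|^2/2}$, uniformly for $\|u(h)\|\le R$. By \eqref{eq:exact} and L\'evy's continuity theorem,
\[
\E Z[R]\to\det(\dot\Sigma+\hat\Sigma)^{-1/2}\,\E\big[e^{\|\xi\|^2/2};\ \|\xi\|\le R\big],\qquad\xi\sim N(0,\Sigma).
\]
If this is bounded in $R$, then $\Sigma<I$ and the last expectation tends to $\det(I-\Sigma)^{-1/2}$. Finally, by Sylvester's identity,
\[
\det(\dot\Sigma+\hat\Sigma)\det(I-\Sigma)=\det(\dot\Sigma+\hat\Sigma-\hat\Sigma\dot\Sigma)
=\det\big(I-(\hat\Sigma-I)(\dot\Sigma-I)\big)=\det(I-\kappa\dot A\hat A).\qedhere
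\]
\end{proof}

\subsection{The truncated model}
Now let $H=H_{\la,L}$, with $\la$ and $L$ as in (M3). The space $L^2(\bar H)$ splits into the constants, the mean-zero functions $\VV_+$ with $Jf=f$, and the functions $\VV_-$ with $Jf=-f$. All three are invariant under $A$. Write $A_\pm$ for the restriction to $\VV_\pm$.

\begin{lemma}\label{lem:trunc}
$\beta_{\la,L}^{-2}=\det(I-\kappa A_+\otimes A_+)\det(I-\kappa A_-\otimes A_-)$.
\end{lemma}

\begin{proof}
We first show that the pair system $(\dot H\otimes\dot H,\hat H_2)$ is aperiodic. Its supports contain all pairs of valid tuples with entries in $\Omega_L$. Let $\theta:\Omega_L^2\to\R/2\pi\Z$ have constant sums on both supports, and put $\Gamma_0=\{\bb_0,\bb_1,\fs\}$. A $k$-tuple that begins with $\bb_0,\bb_1$ is valid however it is completed from $\Gamma_0$. So $\theta$ is constant on $\Gamma_0^2$, and we may assume that it vanishes there. The clause sums are then zero. So are the variable sums, because $(\fs,\dots,\fs)$ is a valid $d$-tuple.

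Let $\Gamma_{i+1}$ be the set of colors in $\Omega_L$ that can be completed to a valid tuple by entries from $\Gamma_i$, using $k$-tuples for even $i$ and $d$-tuples for odd $i$. If $\theta$ vanishes on $\Gamma_i^2$, then it vanishes on $\Gamma_{i+1}^2$. The lists of valid tuples show that $\Gamma_i\supseteq\Omega_\circ$ for all $i\ge1$. Given an internal color $\sigma$, complete it to a valid $d$-tuple, and complete each added entry to a valid $k$-tuple. This is possible within $\Omega_L$ by Proposition~\ref{prop:bp}(i). By \eqref{eq:rec}, the colors added in the second stage have smaller $\dot\nu$ than $\sigma$. By induction, $\Gamma_{2i+2}$ contains every color with $\dot\nu\le i$. Hence $\theta\equiv0$. Taking $\theta$ to depend on one coordinate shows that $(\dot H,\hat H_1)$ is aperiodic too.

The factors $\dot q,\hat q$ cancel on every edge, so for a nonrandom constant $c_n$,
\[
\size(x)^\la=c_n\prod_v\dot H(\sig_{\delta v})\prod_a\hat H\big((\sig\oplus\uL)_{\delta a}\big)\Big/\prod_e\bar H(\sigma_e).
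\]
Averaging over the literals replaces $\hat H$ by $\hat H_1$ in the first moment and by $\hat H_2$ in the second. For fixed $R$ and large $n$, the condition $\|u\|\le R$ implies the $7/2^k$ bounds, by (M3). For pairs it also implies near-independence, since the counts $nd\,\bar H\otimes\bar H$ correspond to a proportion $\frac12+O(2^{-k})$ of disagreements. Thus the quantities $\E Z[R]$ of the two systems are parts of $\E\bZ_{\la,L}/c_n$ and of $\E\bZ^2_{\la,L,\ind}/c_n^2$.

The maximizers in (M3) are nondegenerate and charge every allowed tuple. By Laplace's method, the parts with $\|u\|\le R$ therefore make up a fraction of these moments that tends to $1$ as $R\to\infty$, uniformly in large $n$. In particular the limits in Lemma~\ref{lem:gauss} are bounded in $R$, and the two normalized moments converge to the values given by that lemma.

It remains to identify the determinants. Let $\Pi_1=\frac12(I+J)$ and $\Pi_2=\frac12(I+J\otimes J)$. The two-point kernels of $\hat H_1$ and $\hat H_2$ are $\Pi_1\hat A\Pi_1$ and $\Pi_2(\hat A\otimes\hat A)\Pi_2$. So the operators in Lemma~\ref{lem:gauss} are $A\Pi_1$ and $(A\otimes A)\Pi_2$. After the constants are removed, the range of $\Pi_1$ is $\VV_+$, and the range of $\Pi_2$ is
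\[
(\VV_+\otimes1)\oplus(1\otimes\VV_+)\oplus(\VV_+\otimes\VV_+)\oplus(\VV_-\otimes\VV_-).
\]
The first two summands cancel the square of the first moment, and the other two give the claim.
\end{proof}

\subsection{Removing the truncation}

\begin{lemma}\label{lem:size}
In every truncated model of Proposition~\ref{prop:bp}, $\sum_\sigma\bar H(\sigma)\dot\nu(\sigma)\le2$.
\end{lemma}

\begin{proof}
Let $\eta$ be the total $\hat q$-weight of the tree messages divided by $\hat q(\fs)$. A tree is produced by incoming messages that are trees or copies of one $\bb_b$, with at least one tree. The message $\fs$ is produced by every non-constant tuple from $\{\bb_0,\bb_1\}$. So Proposition~\ref{prop:bp}(ii) gives
\[
\eta\le\frac{2\big[(1+\dot q(\fs)/\dot q(\bb_0))^{k-1}-1\big]}{2^{k-1}-2}=O(k4^{-k}).
\]
Since $\kappa\le k^22^k$, we have $\kappa\eta\le\frac14$ for $k\ge k_0$.

At a free variable, replace an incoming tree $\hat\sigma_1$ by $\fs$. The new tuple still lies in $\Omega_L^d$, and by Proposition~\ref{prop:coding}(ii) the weight $\dot\Phi$ decreases by a factor of at most $2$. Summing over the replaced tree gives
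\[
\E_{\dot H}\big[\hat\nu(\sigma_2);\ \sigma_1\text{ internal}\big]\le2\eta\,\E_{\bar H}\hat\nu .
\]
The second line of \eqref{eq:rec} gives $\E_{\bar H}\hat\nu\le(k-1)\E_{\bar H}\dot\nu$. The first line now gives $\E_{\bar H}\dot\nu\le1+2\kappa\eta\,\E_{\bar H}\dot\nu$, and the claim follows because $\dot\nu\le L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
By \eqref{eq:Hconv} and (M4), there is a sequence of truncated models, indexed by $j$ and satisfying (M3), with $L_j\to\infty$, $H_j\to H^\star$ in $\ell^1$ and $\beta_j\to\beta$. Write $A_j$ for their kernels, and put
\begin{equation}\label{eq:D}
t^\pm_{\ell,j}=\tr A_{j,\pm}^\ell,\qquad D_j^\pm(z)=\det(I-zA_{j,\pm})=\exp\Big(-\sum_{\ell\ge1}\frac{t^\pm_{\ell,j}z^\ell}{\ell}\Big),
\end{equation}
where the last equality holds near $z=0$.

\smallskip
\emph{The coefficients converge.} We have $A_j\to A$ entrywise, where $A$ is the kernel of $H^\star$. By Lemma~\ref{lem:walk} and the tightness of $(\bar H_j)$, the closed walks that leave a large finite set of colors have uniformly small weight. Hence
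\[
1+t^+_{\ell,j}+(-1)^\omega t^-_{\ell,j}=\tr(A_j^\ell J^\omega)\to\tau_{\ell,\omega}.
\]
So each $t^\pm_{\ell,j}$ has a real limit $t_\ell^\pm$, and \eqref{eq:tau} becomes
\begin{equation}\label{eq:Theta}
\Theta=\sum_\pm\sum_{\ell\ge1}\frac{\kappa^\ell}{2\ell}(t_\ell^\pm)^2 .
\end{equation}

\emph{The polynomials are uniformly bounded on $|z|\le\kappa/2$.} Write $A_j$ in blocks $A_{00},A_{01},A_{10},A_{11}$, where $0$ stands for the basic colors and $1$ for the internal ones. By \eqref{eq:descent}, $A_{11}$ is nilpotent and $A_{11}^i\mathbf 1\le A_{11}^i\dot\nu\le\kappa^{-i}\dot\nu$. The Schur complement formula gives
\[
\det(I-zA_j)=\det(I-T(z)),\qquad T(z)=zA_{00}+\sum_{i\ge0}z^{i+2}A_{01}A_{11}^iA_{10}.
\]
All blocks commute with $J$, so this identity holds separately on even functions and on odd functions. Its left side is $(1-z)D_j^+(z)$ in the first case and $D_j^-(z)$ in the second. For $\sigma\in\Omega_\circ$, stationarity and Lemma~\ref{lem:size} give
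\[
(A_{01}A_{11}^iA_{10}\mathbf 1)(\sigma)\le\kappa^{-i}(A_j\dot\nu)(\sigma)\le\frac{2\kappa^{-i}}{\bar H_j(\sigma)},
\]
and $\bar H_j(\sigma)\to\bar H^\star(\sigma)>0$. Thus the $5\times5$ matrix $T(z)$ is bounded on $|z|\le\kappa/2$, uniformly in $j$. The same follows for $D_j^\pm$, where the factor $1-z$ is removed by the maximum principle.

\smallskip
\emph{Conclusion.} Fix a sign and omit it. By Montel's theorem and the convergence of the Taylor coefficients, $D_j$ converges locally uniformly on $|z|<\kappa/2$ to a holomorphic function $D$. It satisfies $D(0)=1$, and $-D'/D=\sum_\ell t_\ell z^{\ell-1}$ near $0$. Let $\mathbb D$ be the closed disc $|z|\le\sqrt\kappa$, and note that $\sqrt\kappa<\kappa/2$. Because $\Theta<\infty$, the series converges in the interior of $\mathbb D$, and integration with respect to area gives
\begin{equation}\label{eq:area}
\frac1{2\pi}\int_{\mathbb D}\Big|\frac{D'}{D}\Big|^2=\sum_{\ell\ge1}\frac{\kappa^\ell}{2\ell}t_\ell^2<\infty .
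\end{equation}
The function $|z-z_0|^{-2}$ is not integrable on $\mathbb D$ for any $z_0\in\mathbb D$, boundary points included. So $D$ has no zero in $\mathbb D$.

For large $j$ the same is true of $D_j$, and $D_j'/D_j\to D'/D$ uniformly on $\mathbb D$. In particular, all eigenvalues of $A_{j,\pm}$ have modulus less than $\kappa^{-1/2}$, so we may expand the logarithm in Lemma~\ref{lem:trunc}. Using \eqref{eq:D}, \eqref{eq:area} and \eqref{eq:Theta},
\[
\log\beta_j=\sum_\pm\sum_{\ell\ge1}\frac{\kappa^\ell}{2\ell}(t_{\ell,j}^\pm)^2
=\sum_\pm\frac1{2\pi}\int_{\mathbb D}\Big|\frac{(D_j^\pm)'}{D_j^\pm}\Big|^2\longrightarrow\Theta .\qedhere
\]
\end{proof}

\section{Small subgraph conditioning and the proof of Theorem~\ref{thm:lower}}\label{sec:ssc}

The last step is the argument of \cite{rw,janson}, with an error term from the correlated pairs as in \cite{nss2}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
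Let $Y=\bZ_C/\E\bZ_C$, the density of the law of $\GG$ under $\Q_C$ with respect to $\P$. The terms of $\bZ_C$ lie in a fixed interval whose endpoints have ratio at most $e$. Hence $\bN_C/\E\bN_C\ge Y/e$, and by (M1), (M2) and (M4),
\begin{equation}\label{eq:second}
\limsup_{n\to\infty}\E Y^2\le\beta+O(e^{-\la^\star C}).
\end{equation}
Let $Y_r$ be the conditional expectation of $Y$ given $(X_{\ell,\omega})_{\ell\le r}$. It is the ratio of the probabilities of the observed cycle counts under $\Q_C$ and under $\P$. By Proposition~\ref{prop:cycles}, under $\P$ it converges in distribution to
\[
W_r=\prod_{\ell\le r}\prod_\omega\tau_{\ell,\omega}^{\bar X_{\ell,\omega}}\,e^{-\mu_\ell(\tau_{\ell,\omega}-1)},
\]
where the $\bar X_{\ell,\omega}$ are independent Poisson variables with means $\mu_\ell$. Let $\Theta_r$ be the part of $\Theta$ with $\ell\le r$. The Poisson generating function gives
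\[
\E W_r^2=e^{\Theta_r},\qquad \E W_r^{-1}=\exp\Big(\sum_{\ell\le r}\sum_\omega\frac{\mu_\ell(\tau_{\ell,\omega}-1)^2}{\tau_{\ell,\omega}}\Big).
\]
By Fatou's lemma, $e^{\Theta_r}\le\liminf_n\E Y_r^2\le\liminf_n\E Y^2$ for every $r$. Thus $\Theta<\infty$ by \eqref{eq:second}, and Proposition~\ref{prop:identity} gives $\beta=e^\Theta$.

The finiteness of $\Theta$ also implies $\tau_{\ell,\omega}\to1$. Each $\tau_{\ell,\omega}$ is positive, so $\tau_{\min}=\inf\tau_{\ell,\omega}>0$ and $\E W_r^{-1}\le e^{\Theta/\tau_{\min}}$. Since $\E(Y-Y_r)^2=\E Y^2-\E Y_r^2$, the inequalities of Markov and Chebyshev yield
\begin{align*}
\limsup_{n\to\infty}\P(Y\le\delta)&\le\P(W_r\le2\delta)+\delta^{-2}\limsup_{n\to\infty}\E(Y-Y_r)^2\\
&\le2\delta e^{\Theta/\tau_{\min}}+\delta^{-2}\big(e^\Theta-e^{\Theta_r}+O(e^{-\la^\star C})\big).
\end{align*}
Let $r\to\infty$ and replace $\delta$ by $e\delta$.
\end{proof}

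\end{document}
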